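\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{On the Decoding Delay of DVR-Based Linear Network Codes:\\ A Proof by One Test Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear network coding (LNC) over a discrete valuation ring (DVR) extends convolutional network coding and applies to networks with cycles. Consider a causal code on a noiseless network and a receiver whose incoming coding vectors have full rank. Sun and Li showed that the optimal decoding delay is the largest valuation among the invariant factors of the received submodule, and that time-invariant decoding, time-variant decoding and linear decoding of the first source vector are possible with exactly the same delays. This note gives one short, self-contained proof of both results. Their two converse arguments are replaced by a single \emph{test message}, which the receiver cannot tell from the zero message before the optimal delay has elapsed. As long as the source may send any vector over the DVR, the resulting bound holds for nonlinear zero-error decoders too.
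\end{abstract}

\section{Introduction}

In linear network coding (LNC) over an acyclic network \cite{LYC,KM}, a receiver obtains the image of the source data under a matrix over a field, and decoding is only a question of rank. Over a network with cycles, data from successive time slots are mixed. Convolutional network coding (CNC) accounts for this by letting the matrix have rational power series as entries. Li and Sun \cite{LS} replaced the ring of rational power series by an arbitrary discrete valuation ring (DVR), whose uniformizer $z$ stands for one unit of time. Full rank then guarantees decoding only after some \emph{delay}.

The incoming coding vectors at a node generate its \emph{received submodule}. Assume that it has full rank $\omega$, and let $i_\omega$ be the largest valuation among its invariant factors. Sun and Li \cite{SL} established the optimal delay of a causal code through three separate results:
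\begin{itemize}
\item A time-invariant decoding matrix with delay $i_\omega$ exists. This is quoted from \cite{LS} as \cite[Lemma 2]{SL}.
\item No such matrix has a smaller delay \cite[Theorem 3]{SL}. The proof factors the matrix of coding vectors and rearranges the decoding equation.
\item Time-invariant decoding, time-variant decoding and linear decoding of the first source vector admit the same delays \cite[Theorem 7]{SL}. The main step corrects an approximate decoding matrix to an exact one by inverting a matrix $\bI+z\mathbf{M}$, which is the mechanism of Nakayama's lemma.
\end{itemize}
Both converse arguments start from a decoder and manipulate it. The present note looks at the source instead. It exhibits one message that starts with a nonzero vector and yet produces only zeros at the receiver for $i_\omega$ time units. No decoder of any kind can beat that delay, so the three results close up into one cycle of implications, in which the correction step is not needed.

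The ingredients are classical. Invertibility with delay goes back to Massey and Sain \cite{MS}. Forney \cite{Forney} studied inverses of convolutional encoders through invariant factors, and feeding an encoder with a row of an inverse unimodular factor is a familiar device in that theory (see \cite[Chapter 2]{JZ}). Row vectors likewise certify the unsolvability of linear systems over chain rings \cite[Lemma 4.4]{DGHKP}. For CNC, the minimum delay was found by Guo and Cai \cite{GC}. Guo, Cai and Sun \cite{GCS1,GCS2} reduced decodability of CNC to recovery of the first source vector, and in \cite{GCS1} they characterized it through block Toeplitz matrices over the symbol field. What is offered here is a shorter route to the theorems of \cite{SL}, valid over every DVR.

Section~\ref{sec:module} fixes the model and the invariant factors. Section~\ref{sec:delay} states the results of \cite{SL} together as Theorem~\ref{thm:main} and proves it, without appeal to any of the works above. Section~\ref{sec:matrices} is a supplement that gives the decoding matrices in closed form.

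\section{Received Submodule of DVR-Based LNC}\label{sec:module}

Let $\D$ be a DVR with uniformizer $z$. Thus every nonzero element of $\D$ is a unit times a power of $z$, and the exponent is its \emph{valuation}. Fix a causal $\D$-linear network code ($\D$-LNC) on a noiseless network, and a node $v$ with $n$ incoming channels. The source sends a \emph{message} $\bm$, which may be any row vector of length $\omega\geq1$ over $\D$. By causality the coding vectors are well defined \cite{LS}. Those entering $v$ are the columns of an $\omega\times n$ matrix $\bF$ over $\D$, and $v$ receives
\[
\br=\bm\bF .
\]
Nothing else about the network is used, so $\bF$ may be any matrix over $\D$. The received submodule $N\subseteq\D^\omega$ is generated by the columns of $\bF$. Throughout, $\delta\geq0$ is an integer and $\bI$ is the identity matrix of order $\omega$.

\begin{definition}[\cite{LS}]\label{def:inv}
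The code is \emph{time-invariant decodable} at $v$ with delay $\delta$ if some $n\times\omega$ matrix $\mathbf{A}$ over $\D$ satisfies
\begin{equation}\label{eq:inv}
\bF\mathbf{A}=z^\delta\bI .
\end{equation}
\end{definition}

The next proposition is the standard fact by which invariant factors are defined. Its proof is recalled for completeness. The convention $z^\infty=0$ covers the case of deficient rank.

\begin{proposition}\label{prop:basis}
There are a basis $\bu_1,\dots,\bu_\omega$ of $\D^\omega$ and exponents $0\leq i_1\leq\dots\leq i_\omega\leq\infty$ such that $z^{i_1}\bu_1,\dots,z^{i_\omega}\bu_\omega$ generate $N$.
\end{proposition}

\begin{proof}
In a nonzero matrix over $\D$, an entry of least valuation divides all entries. Move it to the upper left corner, scale it to a power of $z$, and use it to clear its row and column. Repeat on the remaining block until that block is zero or empty. This gives $\bF=\mathbf{U}\Lambda\mathbf{V}$, where $\mathbf{U}$ and $\mathbf{V}$ are invertible over $\D$ and the nonzero entries of $\Lambda$ are $z^{i_1},\dots,z^{i_\rho}$ along the diagonal. Let the $\bu_j$ be the columns of $\mathbf{U}$, and put $i_j=\infty$ for $j>\rho$.
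\end{proof}

The exponent $i_\omega$ is finite exactly when $\bF$ has rank $\omega$. In that case $z^{i_1},\dots,z^{i_\omega}$ are the \emph{invariant factors} of $N$.

\begin{example}\label{ex:1}
The running example of \cite{SL} has $\D=\mathbb{Z}_{(3)}$, $z=3$ and
$\bF=\left[\begin{smallmatrix}2&-z\\0&-z\end{smallmatrix}\right]$.
With $\bu_1=(1~~0)^{T}$ and $\bu_2=(1~~1)^{T}$, the columns of $\bF$ are $2\bu_1$ and $-z\bu_2$. Hence $i_1=0$ and $i_2=1$.
\end{example}

\section{Minimum Decoding Delay of DVR-Based LNC}\label{sec:delay}

Fix a set $R$ of representatives of $\D$ modulo $z$, with $0\in R$. For a matrix or vector $\mathbf{X}$ over $\D$, repeated division by $z$ with remainders in $R$ yields the unique $X_0,X_1,\dots$ over $R$ such that
\[
\mathbf{X}^{[k]}:=X_0+zX_1+\dots+z^kX_k\equiv\mathbf{X}\pmod{z^{k+1}}\qquad\text{for all }k\geq0 .
\]
To know $X_0,\dots,X_k$ is thus to know $\mathbf{X}$ modulo $z^{k+1}$. In this notation, $m_t$ is the vector sent at time $t$ and $r_t$ is the vector received at time $t$.

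\begin{definition}[\cite{SL}]\label{def:var}
The code is \emph{time-variant decodable} at $v$ with delay $\delta$ if, for each $t\geq0$, one can derive from $F_0,\dots,F_{t+\delta}$ alone $n\times\omega$ matrices $A_{t,0},\dots,A_{t,t+\delta}$ over $R$ such that every message satisfies
\begin{equation}\label{eq:var}
z^\delta\bm^{[t]}\equiv\br^{[t+\delta]}\sum_{j=0}^{t+\delta}z^jA_{t,j}\pmod{z^{t+\delta+1}} .
\end{equation}
\end{definition}

In the following theorem, the equivalence of (a), (b) and (c) is \cite[Theorem 7]{SL}. The equivalence of (a) and (e) contains \cite[Lemma 2 and Theorem 3]{SL}. Item (d) is the notion of decodability used for CNC in \cite{GCS1}, restricted to the first source vector.

\begin{theorem}\label{thm:main}
For a causal $\D$-LNC, a node $v$ and an integer $\delta\geq0$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The code is time-invariant decodable at $v$ with delay $\delta$.
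\item[\rm(b)] The code is time-variant decodable at $v$ with delay $\delta$.
\item[\rm(c)] $m_0$ can be calculated $\D$-linearly from $r_0,\dots,r_\delta$ and $F_0,\dots,F_\delta$; that is, the requirement of Definition~\ref{def:var} is met for $t=0$.
\item[\rm(d)] Any two messages that produce the same $r_0,\dots,r_\delta$ have the same $m_0$.
\item[\rm(e)] $\delta\geq i_\omega$.
\end{itemize}
In particular, if $\bF$ has rank $\omega$, the minimum delay in each of these senses is the largest valuation among the invariant factors of $N$. Otherwise no delay suffices.
\end{theorem}

\begin{proof}
(e) $\Rightarrow$ (a). The module $N$ contains every $z^\delta\bu_j$, and hence all of $z^\delta\D^\omega$. So each column of $z^\delta\bI$ is a $\D$-linear combination of the columns of $\bF$, which is \eqref{eq:inv}.

(a) $\Rightarrow$ (b). Put $k=t+\delta$. The linear system
\begin{equation}\label{eq:system}
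\bF^{[k]}\,\mathbf{X}\equiv z^\delta\bI\pmod{z^{k+1}}
\end{equation}
involves only $F_0,\dots,F_k$, and (a) shows that it is solvable. Let the receiver solve it and take $A_{t,j}=X_j$. Whichever solution it finds,
\[
\br^{[k]}\mathbf{X}^{[k]}\equiv\bm\bF^{[k]}\mathbf{X}\equiv z^\delta\bm\equiv z^\delta\bm^{[t]}\pmod{z^{k+1}} .
\]

(b) $\Rightarrow$ (c) $\Rightarrow$ (d). For $t=0$, formula \eqref{eq:var} determines $m_0$ from $r_0,\dots,r_\delta$.

(d) $\Rightarrow$ (e). Send the \emph{test message} $\bm$ defined by
\[
\bm\bu_1=\dots=\bm\bu_{\omega-1}=0,\qquad\bm\bu_\omega=1 .
\]
The last equation forces $m_0\neq0$. But $\bm$ sends each generator $z^{i_j}\bu_j$ of $N$ to $0$ or to $z^{i_\omega}$, so every entry of $\br=\bm\bF$ lies in $z^{i_\omega}\D$. If $\delta<i_\omega$, then $r_0=\dots=r_\delta=0$, just as for the zero message, and (d) fails.
\end{proof}

Since (d) puts no restriction on how $m_0$ is computed, the bound $i_\omega$ also holds for a nonlinear zero-error decoder that knows all of $\bF$. A reader interested only in (a) $\Leftrightarrow$ (e) can bypass the series expansion: multiplying \eqref{eq:inv} on the left by the test message shows that $z^{i_\omega}$ divides $z^\delta$.

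The system \eqref{eq:system} can be solved by applying the elimination of Proposition~\ref{prop:basis} to $\bF^{[k]}$, which splits it into scalar congruences $z^iy\equiv c$. Using this system also settles a detail. The proof in \cite{SL} takes $A_{t,j}$ to be the coefficient $A_j$ of a time-invariant decoding matrix, and that coefficient may depend on terms beyond $F_{t+\delta}$. For instance, in CNC with $\bF=z+cz^2$ and $\delta=1$, one has $A_1=-F_2$, which is not available for $t=0$.

\begin{corollary}[{\cite[Corollary 8]{SL}}]
A causal $\D$-LNC is decodable at $v$ with delay $\delta$ if and only if $\bF^{[\delta]}$ has rank $\omega$ and all its invariant factors have valuation at most $\delta$.
\end{corollary}

\begin{proof}
Statement (d) is the same for $\bF$ and for $\bF^{[\delta]}$. Apply Theorem~\ref{thm:main} to both matrices.
\end{proof}

\begin{example}
In Example~\ref{ex:1}, the test message is $\bm=(0~~1)$. It is received as $\br=(0~~{-z})$. So $r_0=0$, and no decoder has delay $0$. Delay $1$ is attained because $i_2=1$.
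\end{example}

\section{Decoding Matrices of DVR-Based LNC}\label{sec:matrices}

This section is not needed for Theorem~\ref{thm:main}. It shows that the viewpoint of test messages also yields explicit decoding matrices, with no reference to invariant factors. Call a row vector \emph{primitive} if it is over $\D$ and nonzero modulo $z$. Every nonzero row vector over the fraction field $K$ of $\D$ becomes primitive after multiplication by a suitable integer power of $z$. By taking the difference of two messages, statement (d) reads:
\begin{equation}\label{eq:star}
\text{no primitive $\mathbf{x}$ satisfies }\ \mathbf{x}\bF\equiv0\pmod{z^{\delta+1}} .
\end{equation}
The algorithm below keeps only $\omega$ incoming channels, an economy noted for CNC in \cite{GSCM}. It selects them from $F_0,\dots,F_\delta$ so that no delay is lost.

\begin{algorithm}
Assume \eqref{eq:star}, and start with all columns of $\bF^{[\delta]}$.
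\begin{itemize}
\item While the remaining columns satisfy a nontrivial linear relation, discard one whose coefficient in that relation has least valuation.
\item Let $\mathbf{B}$ consist of the columns of $\bF$ in the remaining positions. Output
\[
z^\delta\mathbf{B}^{-1}\qquad\text{or}\qquad z^\delta\bigl(\mathbf{B}^{[t+\delta]}\bigr)^{-1},
\]
with a zero row inserted for each discarded channel.
\end{itemize}
The first output is a time-invariant decoding matrix. The first $t+\delta+1$ coefficients of the second are time-variant decoding matrices $A_{t,0},\dots,A_{t,t+\delta}$.
\end{algorithm}

\begin{proof}[Justification]
Dividing a relation by a coefficient of least valuation expresses the discarded column as a $\D$-linear combination of the others. Hence $\bF^{[\delta]}=\mathbf{B}^{[\delta]}\mathbf{C}$ for some $\mathbf{C}$ over $\D$. Let $\mathbf{H}$ be $\mathbf{B}$, or $\mathbf{B}^{[k]}$ with $k\geq\delta$. Then $\bF\equiv\mathbf{H}\mathbf{C}$ modulo $z^{\delta+1}$, so \eqref{eq:star} holds with $\mathbf{H}$ in place of $\bF$. In particular, no primitive vector annihilates $\mathbf{H}$, and the rows of $\mathbf{H}$ are independent. The columns of $\mathbf{B}^{[\delta]}$ are independent too, so exactly $\omega$ channels remain, and every such $\mathbf{H}$ is invertible over $K$.

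Let $\mathbf{y}$ be a row of $\mathbf{H}^{-1}$, and choose $d$ so that $z^d\mathbf{y}$ is primitive. Since $(z^d\mathbf{y})\mathbf{H}$ is a row of $z^d\bI$, condition \eqref{eq:star} gives $d\leq\delta$. Thus $z^\delta\mathbf{H}^{-1}$ is over $\D$. With the zero rows inserted, it solves \eqref{eq:inv} when $\mathbf{H}=\mathbf{B}$, and it solves \eqref{eq:system} when $\mathbf{H}=\mathbf{B}^{[t+\delta]}$.
\end{proof}

This derives (a) and (b) directly from (d). The equivalence of (a)--(d) therefore does not depend even on Proposition~\ref{prop:basis}.

\begin{example}
In Example~\ref{ex:1}, take $R=\{0,1,2\}$ and $\delta=1$. Then $\bF^{[1]}=\left[\begin{smallmatrix}2&2z\\0&2z\end{smallmatrix}\right]$ and no column is discarded. For $t=0$, the two outputs are
\[
z\bF^{-1}=\begin{bmatrix}z/2&-z/2\\0&-1\end{bmatrix},\qquad
z\bigl(\bF^{[1]}\bigr)^{-1}=\begin{bmatrix}z/2&-z/2\\0&1/2\end{bmatrix}\equiv\begin{bmatrix}2z&z\\0&2+z\end{bmatrix}\pmod{z^2}.
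\]
They agree with the decoding matrices in \cite[Examples 1 and 3]{SL}.
\end{example}

\section{Summary}

For a causal DVR-based code and a receiver of full rank, Sun and Li identified the optimal delay of both time-invariant and time-variant decoding as $i_\omega$, the largest valuation among the invariant factors of the received submodule. Both bounds can be read off the basis that defines these factors. Delay $i_\omega$ suffices because the received submodule contains $z^{i_\omega}\D^\omega$. No smaller delay suffices because the last vector of the dual basis, sent as a message, produces only zeros for $i_\omega$ time units. The second observation concerns no particular decoder, and so it serves as the converse for all the notions of decoding at once.

\begin{thebibliography}{99}

\bibitem{DGHKP} A.~Dawar, E.~Gr\"adel, B.~Holm, E.~Kopczynski and W.~Pakusa, Definability of linear equation systems over groups and rings, arXiv:1204.3022 (2012).

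\bibitem{Forney} G.~D.~Forney, Jr., Convolutional codes I: Algebraic structure, \emph{IEEE Trans. Inf. Theory} 16 (1970), 720--738.

\bibitem{GC} W.~Guo and N.~Cai, The minimum decoding delay for convolutional network coding, \emph{IEICE Trans. Fundamentals} E93-A (2010), 1518--1523.

\bibitem{GCS1} W.~Guo, N.~Cai and Q.~T.~Sun, Convolutional network coding based on matrix power series representation, arXiv:1109.3095 (2011).

\bibitem{GCS2} W.~Guo, N.~Cai and Q.~T.~Sun, Time-variant decoding of convolutional network codes, \emph{IEEE Commun. Lett.} 16 (2012).

\bibitem{GSCM} W.~Guo, X.~Shi, N.~Cai and M.~M\'edard, Localized dimension growth: A convolutional random network coding approach to managing memory and decoding delay, arXiv:1303.4484 (2013).

\bibitem{JZ} R.~Johannesson and K.~Sh.~Zigangirov, \emph{Fundamentals of Convolutional Coding}, IEEE Press, 1999.

\bibitem{KM} R.~Koetter and M.~M\'edard, An algebraic approach to network coding, \emph{IEEE/ACM Trans. Netw.} 11 (2003), 782--795.

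\bibitem{LS} S.-Y.~R.~Li and Q.~T.~Sun, Network coding theory via commutative algebra, \emph{IEEE Trans. Inf. Theory} 57 (2011), 403--415.

\bibitem{LYC} S.-Y.~R.~Li, R.~W.~Yeung and N.~Cai, Linear network coding, \emph{IEEE Trans. Inf. Theory} 49 (2003), 371--381.

\bibitem{MS} J.~L.~Massey and M.~K.~Sain, Inverses of linear sequential circuits, \emph{IEEE Trans. Comput.} C-17 (1968), 330--337.

\bibitem{SL} Q.~T.~Sun and S.-Y.~R.~Li, On decoding of DVR-based linear network codes, arXiv:1409.0599 (2014).

\end{thebibliography}

\end{document}
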